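\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}{Construction}

\newcommand{\Sig}[1]{\Sigma^p_{#1}}
\newcommand{\Pii}[1]{\Pi^p_{#1}}
\newcommand{\The}[1]{\Theta^p_{#1}}
\newcommand{\DP}[1]{\mathrm{D}^p_{#1}}
\newcommand{\BH}{\mathrm{BH}_3(\Pi^p_3)}
\newcommand{\core}{\mathit{core}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\Cred}{\mathit{Cred}}
\newcommand{\Skept}{\mathit{Skept}}
\newcommand{\ABA}{\mathrm{ABA}}
\newcommand{\pBAF}{\mathrm{pBAF}}

\title{Skeptical Ideal Reasoning in Non-flat ABA is\\
Two Levels Above Bipolar Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

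\begin{document}
\maketitle

\begin{abstract}
Ulbricht, Potyka, Rapberger and Toni showed that non-flat assumption-based
argumentation (ABA) can be instantiated by bipolar argumentation frameworks
(BAFs), augmented with premises (pBAFs) where necessary. Under the five
semantics they treat, premises add almost nothing to the complexity of
reasoning. They leave ideal semantics open. We show, for finite frameworks,
that their pBAF instantiation remains correct under ideal semantics, but that
premises now cost a full level of the polynomial hierarchy. Skeptical ideal
acceptance is in $\The2$ for BAFs, $\The3$-complete for pBAFs, and
$\The4$-complete for non-flat ABA. The two lower bounds hold with two premises
per argument and with three rules whose head is an assumption, respectively.
Neither number can be lowered unless the hierarchy collapses. More generally,
we classify verification, credulous acceptance and skeptical acceptance for
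every bound on the number of such rules. For at most one such rule, hardness
is under randomized reductions.
\end{abstract}

\section{Introduction}

Computational argumentation draws conclusions from conflicting information by
weighing the arguments for and against them. In structured formalisms, the
arguments are built from a knowledge base of rules, and reasoning can then be
carried out on the resulting graph, an abstract argumentation framework
(AF)~\cite{Dung95}. Assumption-based argumentation (ABA)~\cite{BDKT97,CFST18}
is one of the principal formalisms of this kind. The classical passage from an
ABA framework (ABAF) to an AF needs the ABAF to be \emph{flat}: no assumption
may follow from other assumptions.

Ulbricht, Potyka, Rapberger and Toni~\cite{UPRT24} lifted this restriction.
They instantiate arbitrary ABAFs by bipolar AFs (BAFs) for complete, grounded
and stable semantics, and by premise-augmented BAFs (pBAFs) for admissible and
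preferred semantics as well. The premises turn out to be cheap. Of the fifteen
decision problems they study, fourteen have the same complexity for BAFs and
pBAFs, and the last goes from trivial to coNP-complete. Non-flat ABA is at
most one level of the polynomial hierarchy above pBAFs.

Among the directions they leave open is \emph{ideal} semantics~\cite{DMT07},
which selects the maximal admissible sets contained in every preferred
extension. In AFs and flat ABAFs there is exactly one such set, and reasoning
with it lies in $\The2$, below the $\Pii2$ of skeptical preferred
reasoning~\cite{Dunne09}. By analogy with the other semantics, one would
expect $\The2$ for pBAFs and $\The3$ for non-flat ABA. The following example
shows where the analogy breaks.

\begin{example}\label{ex:town}
A town may build housing ($a$) and a school ($b$), and nobody objects to
either. Building both entails a new road ($r$). There are two competing routes
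($e_0$ and $e_1$), and the road can be challenged as long as both remain on the
table. We take these five atoms as assumptions, with rules
\[
r\gets a,b \qquad \overline{e_0}\gets e_1 \qquad \overline{e_1}\gets e_0
\qquad \overline r\gets e_0,e_1 .
\]
The preferred extensions are $\{a,b,r,e_0\}$ and $\{a,b,r,e_1\}$. Both contain
$a$, $b$ and $r$, but $r$ cannot be defended without choosing a route. Hence
there are two ideal extensions, $\{a\}$ and $\{b\}$.
\end{example}

Ideal reasoning in non-flat ABA thus involves two maximizations: one yields
the preferred extensions, and another takes place inside their intersection.
We show that their costs add up. Our contributions, all for finite frameworks,
are the following.
\begin{itemize}
\item We observe that the instantiated pBAF of~\cite{UPRT24} captures ideal
semantics, whereas no BAF does so in general.
\item We prove that skeptical ideal acceptance is in $\The2$ for BAFs,
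$\The3$-complete for pBAFs and $\The4$-complete for ABAFs. Credulous acceptance
is $\Pii2$-complete for pBAFs and $\Pii3$-complete for ABAFs.
\item We determine how the complexity depends on the number of rules whose head
is an assumption (Table~\ref{tab:results}). For skeptical acceptance, the bounds
$0$, $1$, $2$ and $3$ give four complexity classes, and further rules change
nothing. Hardness for the bounds $0$ (due to Dunne~\cite{Dunne09}) and $1$ is
under randomized reductions.
\end{itemize}
Full proofs are given in the appendix.

\section{Background}\label{sec:background}

All frameworks are finite and given explicitly.

\paragraph{Bipolar Argumentation.}
We use the semantics of~\cite{UPRT24}. A \emph{BAF} consists of a set of
arguments and two binary relations on it, \emph{attack} and \emph{support}. An
AF is a BAF without supports. A set $E$ of arguments is \emph{closed} if it
contains everything that its members support, and \emph{conflict-free} if it
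does not attack itself. It \emph{defends} $x$ if it attacks every closed set
containing an attacker of $x$, and it is \emph{self-defending} if it defends all
its members. It is \emph{admissible} if it is closed, conflict-free and
self-defending.

A \emph{pBAF} also assigns to each argument $x$ a set $\pi(x)$ of
\emph{premises}. Let $\pi(E)=\bigcup_{x\in E}\pi(x)$. Admissible sets of a pBAF
must in addition be \emph{exhaustive}: $\pi(x)\subseteq\pi(E)$ implies $x\in E$.
We write $\pBAF_k$ for the class of pBAFs with at most $k$ premises per
argument. Setting $\pi(x)=\{x\}$ makes every set exhaustive, so we regard BAFs
as members of $\pBAF_1$.

\paragraph{Assumption-based Argumentation.}
An \emph{ABAF} $D$ consists of a set of atoms, a set of rules
$p_0\gets p_1,\dots,p_l$ ($l\ge0$) over them, a non-empty set $\mathcal A$ of
atoms called \emph{assumptions}, and a \emph{contrary} atom $\overline a$ for
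each $a\in\mathcal A$. For $S\subseteq\mathcal A$, let $\mathit{Th}(S)$ be the
least superset of $S$ closed under the rules. The set $S$ is \emph{closed} if
it equals its \emph{closure} $\mathit{Th}(S)\cap\mathcal A$. It \emph{attacks}
$a$, and every set containing $a$, if $\overline a\in\mathit{Th}(S)$. It
\emph{defends} $a$ if it attacks every closed set that attacks $a$.
Conflict-free, self-defending and admissible sets are defined as for BAFs.
Directly from the definitions, defense and admissibility are in coNP. In all
three formalisms, a union of self-defending sets is self-defending.

A \emph{head assumption} is an assumption that is the head of some rule. We
write $H$ for the set of head assumptions and $\ABA_k$ for the class of ABAFs
with $|H|\le k$. The closure of $S$ is contained in $S\cup H$. In particular,
the members of $\ABA_0$ are \emph{flat}, that is, all their sets are closed.
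One may replace each $h\in H$ by a fresh atom $p_h$ in all rule heads and add
$h\gets p_h$. This changes neither closures nor attacks. For our results it is
therefore the same to bound $|H|$ or to bound the number of \emph{rules} whose
head is an assumption.

\paragraph{Instantiation.}
The arguments of the \emph{instantiated pBAF} $\mathbb F_D$ are the pairs
$S\vdash p$ such that $p$ has a derivation tree whose leaves, apart from those
standing for empty rule bodies, are labeled with exactly the assumptions in $S$.
The argument $S\vdash p$ has premise set $S$, attacks $T\vdash q$ if
$p=\overline a$ for some $a\in T$, and supports $\{a\}\vdash a$ for each $a$ in
the closure of $S$. Let $E_S=\{x\mid\pi(x)\subseteq S\}$.

\begin{theorem}[Ulbricht et al.~\cite{UPRT24}]\label{th:source}
If $S$ is admissible in $D$, then $E_S$ is admissible in $\mathbb F_D$. If $E$
is admissible in $\mathbb F_D$, then $\pi(E)$ is admissible in $D$. Moreover,
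admissibility in arbitrary pBAFs is decidable in polynomial time.
\end{theorem}

\paragraph{Complexity Classes.}
The class $\The{i+1}$ consists of the problems solvable in polynomial time with
logarithmically many queries to a $\Sig i$ oracle or, equivalently, with
polynomially many parallel queries~\cite{Wagner90,BH91}. It contains
$\Sig i\cup\Pii i$ and is contained in $\Sig{i+1}\cap\Pii{i+1}$. The class
$\DP i$ consists of the languages $L_1\setminus L_2$ with $L_1,L_2\in\Pii i$.
The class $\BH$, the third level of the Boolean hierarchy over $\Pii3$, consists
of the languages $L_1\setminus(L_2\setminus L_3)$ with $L_1,L_2,L_3\in\Pii3$.

Reductions are deterministic polynomial-time many-one reductions unless stated
otherwise. A \emph{randomized} reduction has to be correct with probability at
least $2/3$ on each input. A \emph{$\Pi_2$-formula} has the form
$\forall X\exists Y\varphi$ with $\varphi$ in CNF, and a \emph{$\Pi_3$-formula}
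has the form $\forall X\exists Y\forall Z\varphi$ with $\varphi$ in DNF. Truth of
$\Pi_i$-formulas is $\Pii i$-complete~\cite{Stockmeyer76,Wrathall76}. We assume
that $X\ne\emptyset$ and that different formulas use disjoint variables.

\section{Ideal Extensions and Instantiated pBAFs}\label{sec:ideal}

Let $\mathcal K$ be an ABAF, a BAF or a pBAF. Its \emph{elements} are its
assumptions or its arguments, respectively. We use the standard definition of
ideal semantics for ABA~\cite{DMT07,CFST18} in all three cases.

\begin{definition}
A \emph{preferred extension} of $\mathcal K$ is a maximal admissible set. The
set $\core(\mathcal K)$ consists of the elements that lie in every preferred
extension. A set is \emph{safe} if it is admissible and contained in the core.
An \emph{ideal extension} is a maximal safe set.
\end{definition}

Call a set \emph{extendable} if it is contained in an admissible set. We will
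often use the following description of the core.

\begin{lemma}\label{le:core}
$S\subseteq\core(\mathcal K)$ iff $S\cup T$ is extendable for every admissible
$T$.
\end{lemma}

Ideal semantics depends only on the inclusion order of the admissible sets, so
the correspondence of~\cite{UPRT24} carries over.

\begin{proposition}\label{prop:capture}
For every ABAF $D$, the map $S\mapsto E_S$ is a bijection from the ideal
extensions of $D$ to those of $\mathbb F_D$, with inverse $\pi$.
\end{proposition}

Premises are indispensable here, because several ideal extensions can only
arise when some argument has two of them.

\begin{lemma}\label{le:unique}
\leavevmode
\begin{enumerate}
\item In $\pBAF_1$ and in $\ABA_0$, the union of two admissible sets is
admissible iff it is conflict-free.
\item There is at most one ideal extension if $\mathcal K\in\pBAF_1$, or if
$\mathcal K$ is an ABAF with $H\cap\core(\mathcal K)=\emptyset$.
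\end{enumerate}
\end{lemma}

\begin{example}
The ABAF of Example~\ref{ex:town} has two ideal extensions, and its head
assumption $r$ is indeed in the core. No BAF has two ideal extensions. Hence no
BAF captures this ABAF under ideal semantics, whatever its size and whatever
function is used to translate its extensions back.
\end{example}

\section{Computational Complexity}\label{sec:complexity}

We study three problems under ideal semantics.
\begin{itemize}
\item $\Ver$: is a given set an ideal extension of $\mathcal K$?
\item $\Cred$: does a given element belong to some ideal extension?
\item $\Skept$: do ideal extensions exist, and does a given element belong to
all of them?
\end{itemize}
The existence requirement follows the complexity proofs in~\cite{UPRT24}. It
plays no role in our lower bounds, where $\emptyset$ is always safe. The
following two theorems are our main results. Table~\ref{tab:results} collects
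them.

\begin{theorem}\label{th:pbaf}
\leavevmode
\begin{itemize}
\item For BAFs and for $\pBAF_1$, all three problems are in $\The2$ and are
$\The2$-hard under randomized reductions.
\item For pBAFs, $\Ver$ is $\DP2$-complete, $\Cred$ is $\Pii2$-complete and
$\Skept$ is $\The3$-complete. Hardness holds already for instantiated pBAFs in
$\pBAF_2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:aba}
\leavevmode
\begin{itemize}
\item For $\ABA_1$, all three problems are in $\The3$ and are $\The3$-hard under
randomized reductions.
\item For $\ABA_2$, $\Ver$ is $\DP3$-complete, $\Cred$ is $\Pii3$-complete and
$\Skept$ is $\BH$-complete.
\item For $\ABA_k$ with $k\ge3$, and for arbitrary ABAFs, $\Ver$ is
$\DP3$-complete, $\Cred$ is $\Pii3$-complete and $\Skept$ is $\The4$-complete.
\end{itemize}
\end{theorem}

The hardness claim for BAFs is inherited from Dunne~\cite{Dunne09}, who proved
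that the three problems are $\The2$-hard for AFs under randomized reductions.
The same applies to $\ABA_0$, where an attack from $b$ to $a$ is expressed by
the rule $\overline a\gets b$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\Ver$ & $\Cred$ & $\Skept$\\ \hline
BAFs, $\pBAF_1$ & $\The2$-c$^*$ & $\The2$-c$^*$ & $\The2$-c$^*$\\
$\pBAF_2$, all pBAFs & $\DP2$-c & $\Pii2$-c & $\The3$-c\\ \hline
$\ABA_0$ \cite{Dunne09} & $\The2$-c$^*$ & $\The2$-c$^*$ & $\The2$-c$^*$\\
$\ABA_1$ & $\The3$-c$^*$ & $\The3$-c$^*$ & $\The3$-c$^*$\\
$\ABA_2$ & $\DP3$-c & $\Pii3$-c & $\BH$-c\\
$\ABA_3$, all ABAFs & $\DP3$-c & $\Pii3$-c & $\The4$-c\\ \hline
\end{tabular}
\caption{Complexity of ideal semantics. A star marks hardness under randomized
reductions.}
\label{tab:results}
\end{table}

\begin{corollary}\label{cor:sharp}
Unless the polynomial hierarchy collapses, the following hold.
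\begin{enumerate}
\item $\Cred$ for instantiated pBAFs cannot be solved in polynomial time with an
oracle for the three problems on BAFs, even if the given pBAF has exactly one
ideal extension.
\item $\Skept$ is not $\The3$-hard for $\pBAF_1$ and not $\The4$-hard for
$\ABA_2$, and $\Cred$ is not $\Pii3$-hard for $\ABA_1$.
\item Skeptical acceptance is strictly easier under ideal than under preferred
semantics for $\ABA_1$, and strictly harder for $\ABA_2$.
\end{enumerate}
\end{corollary}

\subsection{Upper Bounds}\label{sec:upper}

The general bounds come from guessing a superset of the core, with a certificate
for each element left out. The case $i=2$ below applies to pBAFs and the case
$i=3$ to ABAFs. As usual, $\Pii0=\mathrm P$.

\begin{proposition}\label{prop:general}
Let $i\in\{2,3\}$ and consider a class in which admissibility is in
$\Pii{i-2}$. Then membership in the core and $\Cred$ are in $\Pii i$, $\Ver$ is
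in $\DP i$, and $\Skept$ is in $\The{i+1}$.
\end{proposition}

To do better for BAFs and for $\ABA_1$, we must avoid computing the core.
Dunne's algorithm does so by testing each argument separately for conflicts with
admissible sets. In $\ABA_1$, however, two admissible sets can be incompatible
without any attack between them, because together they derive an assumption that
cannot be defended. We replace the separate tests by an argument that works for
any set family. It considers sequences of candidates and refutations, and reads
the answer off the parity of the longest one.

\begin{lemma}\label{le:ladder}
Let $i\ge1$. Consider a class in which admissibility is in $\Sig i$, and in which
some $\Sig i$ predicate expresses, for admissible $S$ and $T$, that $S\cup T$ is
not extendable. Then $\Cred$ is in $\The{i+1}$. On instances with at most one
ideal extension, $\Ver$ and $\Skept$ can also be decided by $\The{i+1}$
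algorithms.
\end{lemma}

The number of head assumptions matters because defense is only hard for sets
that attack one of them.

\begin{lemma}\label{le:heads}
For ABAFs, the following hold.
\begin{enumerate}
\item Admissibility of a set that attacks no head assumption is decidable in
polynomial time. Extendability of a superset of $H$ is in NP.
\item There is an NP predicate $\mathit{ext}(S)$ which, for self-defending $S$
with $|H\setminus S|\le1$, holds iff $S$ is extendable.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:few}
All three problems are in $\The2$ for $\pBAF_1$ and $\ABA_0$, and in $\The3$ for
$\ABA_1$. For $\ABA_2$, $\Skept$ is in $\BH$.
\end{proposition}

\subsection{Lower Bounds}\label{sec:lower}

We describe the admissible sets of our frameworks in a small specification
language. This lets one construction serve both pBAFs and ABAFs.

\begin{definition}
A \emph{condition} on a finite set $V$ is an expression $\forall Z\rho$, where
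$Z$ is a set of fresh Boolean variables and $\rho$ is built with $\wedge$ and
$\vee$ from elements of $V$ and literals over $Z$. A set $S\subseteq V$
\emph{satisfies} the condition if $\forall Z\rho$ is true when each $v\in V$ is
read as ``$v\in S$''. The condition is \emph{plain} if $Z=\emptyset$ and $\rho$
is in CNF.

A \emph{specification} consists of a non-empty finite set $V$, a set of
two-element subsets of $V$ called \emph{exclusions}, a set of \emph{triggers}
$h\gets a,b$ with $h,a,b\in V$, and a condition $\delta_a$ for each $a\in V$. A
\emph{solution} is a set $S\subseteq V$ that includes no exclusion, is closed
under the triggers, and satisfies $\delta_a$ for each $a\in S$.
\end{definition}

We say that $a$ \emph{requires} $\delta_a$. If no requirement is mentioned,
$\delta_a$ is the empty conjunction. Conditions are monotone in $S$, and they can
be combined with $\wedge$ and $\vee$ by renaming their quantified variables apart.

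\begin{lemma}\label{le:realize}
Let a specification be given whose triggers have $k$ distinct heads.
\begin{enumerate}
\item One can compute in polynomial time an ABAF in $\ABA_{k+1}$ whose admissible
sets are exactly the solutions.
\item Suppose that all conditions are plain and no trigger head occurs in a
trigger body. Then one can compute in polynomial time an ABAF $D$ whose admissible
sets are exactly the solutions, together with $\mathbb F_D$, and
$\mathbb F_D\in\pBAF_2$.
\end{enumerate}
\end{lemma}

Let $\Phi$ be a $\Pi_2$- or $\Pi_3$-formula. Drop its prefix
$\forall X\exists Y$ and treat each literal over $X\cup Y$ as an element of $V$.
This gives a condition $[\Phi]$, which is plain for $\Pi_2$-formulas. We identify
assignments with sets of literals. Since $[\Phi]$ is monotone, we have:
\begin{itemize}
\item[(T)] If $\Phi$ is true, then every consistent set of $X$-literals extends
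to a consistent set of $(X\cup Y)$-literals that satisfies $[\Phi]$.
\item[(F)] If $\Phi$ is false, then there is an assignment $\alpha$ to $X$ such
that no consistent superset of $\alpha$ satisfies $[\Phi]$.
\end{itemize}

The next construction wraps an \emph{inner} problem on a set $U$ in a gadget.
The gadget removes a subset $U_i$ from the core whenever a formula $\Phi_i$ is
false. Conflicts inside $U$ must not be attacks, since attacks would remove their
participants from the core. We express them by deriving an element $r$, as in
Example~\ref{ex:town}.

\begin{construction}\label{con:gadget}
The input consists of formulas $\Phi_1,\dots,\Phi_m$ ($m\ge1$), where $\Phi_i$
begins with $\forall X_i\exists Y_i$; a set $U$ with subsets $U_1,\dots,U_m$; a
set of two-element subsets of $U$, called \emph{clashes}; and a condition
$\delta_u$ on $U$ for each $u\in U$. We define a specification.
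\begin{itemize}
\item $V$ is the disjoint union of $U$, the \emph{selectors} $e_0,\dots,e_m$, the
literals over all $X_i\cup Y_i$, and $\{w,r\}$.
\item Any two selectors form an exclusion, and so do any two complementary
literals over $X_i\cup Y_i$, for $1\le i\le m$.
\item The triggers are $w\gets e_i,u$ for $1\le i\le m$ and $u\in U_i$, and
$r\gets u,u'$ for each clash $\{u,u'\}$.
\item Each $u\in U$ requires $\delta_u$, each $Y_i$-literal requires $w$, and $r$
requires $\bigvee_{j=0}^m e_j$. Finally, $w$ requires
\[
\Big(\bigvee_{j=0}^m e_j\Big)\wedge
\bigwedge_{i=1}^m\Big([\Phi_i]\vee\bigvee_{0\le j\le m,\ j\ne i}e_j\Big).
\]
\end{itemize}
In the \emph{separate} variant, $w$ and $r$ are distinct. In the \emph{merged}
variant they are the same element, which has the requirement of $w$.
\end{construction}

An \emph{inner solution} is a subset of $U$ that includes no clash and satisfies
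the conditions of its members.

\begin{lemma}\label{le:gadget}
Consider an ABAF whose admissible sets are the solutions of
Construction~\ref{con:gadget}. A set $S$ is safe iff it is an inner solution and,
for every false $\Phi_i$,
\begin{itemize}
\item[(a)] $S\cap U_i=\emptyset$, and
\item[(b)] in the merged variant, $S\cup M$ includes no clash for any inner
solution $M$ disjoint from $U_i$.
\end{itemize}
\end{lemma}

In the separate variant, the ideal extensions are thus the maximal inner
solutions that remain after the false formulas have deleted their sets. This
allows us to compare the truth values of many formulas at once.

\begin{example}
Let $U=\{s,s',d,q\}$, let $\{s,d\}$ be the only clash, and let $q$ require
$d\vee s'$. Put $U_1=\{s\}$ and $U_2=\{s'\}$ in the separate variant. If $\Phi_1$
is false, every ideal extension contains $d$, and hence $q$. If $\Phi_2$ is true,
every ideal extension contains $s'$, and hence $q$. In the remaining case $\{s\}$
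is ideal. So $q$ is skeptically accepted iff $\Phi_1\to\Phi_2$ is true.
\end{example}

\begin{proposition}\label{prop:hard}
\leavevmode
\begin{enumerate}
\item For instantiated pBAFs in $\pBAF_2$, $\Ver$ is $\DP2$-hard and $\Cred$ is
$\Pii2$-hard. For $\ABA_2$, $\Ver$ is $\DP3$-hard and $\Cred$ is $\Pii3$-hard.
These bounds hold on instances with exactly one ideal extension.
\item $\Skept$ is $\The3$-hard for instantiated pBAFs in $\pBAF_2$ and
$\The4$-hard for $\ABA_3$.
\item $\Skept$ is $\BH$-hard for $\ABA_2$.
\end{enumerate}
\end{proposition}

The last bound combines Lemma~\ref{le:realize} with Dunne's use of unique
witnesses~\cite{Dunne09}.

\begin{proposition}\label{prop:random}
For $\ABA_1$, all three problems are $\The3$-hard under randomized reductions.
\end{proposition}

Theorems~\ref{th:pbaf} and~\ref{th:aba} follow from
Propositions~\ref{prop:general}, \ref{prop:few}, \ref{prop:hard}
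and~\ref{prop:random}, together with Dunne's lower bound for AFs.

\section{Discussion and Related Work}

The closest earlier results are Dunne's~\cite{Dunne09}, on ideal semantics for
AFs and flat ABA. Dunne, Dvo\v{r}\'ak and Woltran~\cite{DDW13} study variants for
AFs in which preferred semantics is replaced by other base semantics. The bounds
for $\Cred$ and $\Ver$ in Proposition~\ref{prop:general} follow the pattern of
their generic upper bounds. In these settings the ideal extension is unique, so
credulous and skeptical acceptance coincide. The last column of
Table~\ref{tab:results} measures the cost of losing uniqueness.

Dimopoulos, Nebel and Toni~\cite{DNT02} and \v{C}yras, Heinrich and
Toni~\cite{CHT21} bound the complexity of flat and general ABA in terms of the
underlying logic. That the closure of attackers can cost one level goes back
to~\cite{DNT02}, and Lemma~\ref{le:realize}(1) exploits the same effect. We know
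of no earlier matching upper and lower bounds for ideal semantics in non-flat
ABAFs or in pBAFs.

Lehtonen et al.~\cite{LRTUW24} show that non-flat ABAFs have no polynomial-size
instantiation that allows polynomial-time verification of admissible or complete
sets, unless the polynomial hierarchy collapses. That result concerns the size of
the graph, while Corollary~\ref{cor:sharp}(1) concerns reasoning once the graph
has been built. They also show that for \emph{atomic} ABAFs, whose rule bodies
contain only assumptions, credulous reasoning under their semantics is no harder
than for BAFs. The ABAFs built for Lemma~\ref{le:realize}(2) are atomic. Under
ideal semantics this fragment is therefore $\Pii2$-hard for $\Cred$ and
$\The3$-hard for $\Skept$.

Two further ingredients are borrowed. Making the existential literals depend on
an element that certifies the formula is the device of Dunne and
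Bench-Capon~\cite{DBC02} for skeptical preferred acceptance. The parity argument
in Lemma~\ref{le:ladder} is a form of the mind-change technique for bounded query
classes; see~\cite{Wagner90}.

\section{Conclusion}

The pBAF instantiation of Ulbricht et al.\ extends to ideal semantics, but its
premises are no longer cheap. Skeptical acceptance rises from $\The2$ for BAFs to
$\The3$ for pBAFs and $\The4$ for non-flat ABA. Two premises per argument, and
three rules deriving assumptions, suffice for these bounds. Unless the polynomial
hierarchy collapses, a solver for ideal semantics thus needs more than
polynomial time with a SAT oracle, even after the instantiation has been computed.

We have not shown that the starred entries of Table~\ref{tab:results} hold under
deterministic reductions. It would also be interesting to know how the number of
head assumptions affects semi-stable and eager semantics, which we have not
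treated.

\appendix

\section{Proof Details of Section~\ref{sec:ideal}}

\begin{proof}[Proof of Lemma~\ref{le:core}]
($\Rightarrow$) Each admissible $T$ lies in a preferred extension, and this
extension contains $S$.

($\Leftarrow$) If $T$ is preferred and $S\cup T$ is extendable, then $S\subseteq T$
by maximality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capture}]
We have $\pi(E_S)=S$ for all $S\subseteq\mathcal A$, because $\{a\}\vdash a$ is an
argument for each assumption $a$. We have $E_{\pi(E)}=E$ for every exhaustive $E$.
Both maps are monotone. By Theorem~\ref{th:source}, they are therefore mutually
inverse isomorphisms between the inclusion orders of the admissible sets. Such an
isomorphism preserves the maximal elements, their common lower bounds, and the
maximal ones among those. These are the preferred, safe and ideal sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:unique}]
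(1) The union is self-defending and, in both classes, closed. In $\pBAF_1$ it is
also exhaustive, since a set of size at most one that is contained in
$\pi(E)\cup\pi(E')$ is contained in $\pi(E)$ or in $\pi(E')$.

(2) It suffices to show that the union of two safe sets $S,S'$ is safe. Preferred
extensions exist, since $S$ is admissible, and each contains $S\cup S'$. Hence
$S\cup S'$ is conflict-free, which settles $\pBAF_1$ by (1). In an ABAF, preferred
extensions are closed, so the closure of $S\cup S'$ lies in the core. If the core
contains no head assumption, then $S\cup S'$ is closed. It is also self-defending,
and hence safe.
\end{proof}

\section{Proof Details of Section~\ref{sec:complexity}}

Throughout, $n$ denotes the number of elements and $a$ the queried element. Note
that $a$ is credulously accepted iff it lies in a safe set.

\subsection{Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
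By Lemma~\ref{le:core}, an element $b$ is outside the core iff there is an
admissible $T$ such that no superset of $T\cup\{b\}$ is admissible. This is a
$\Sig i$ statement. Call $J$ a \emph{cover} if it contains the core. Being a cover
is a conjunction of at most $n$ such statements, so it is in $\Sig i$. The
statements ``no admissible subset of $J$ contains $a$'' and ``$S$ is a maximal
admissible subset of $J$'' are in $\Pii{i-1}$.

($\Cred$) The element $a$ lies in no safe set iff some cover has no admissible
subset containing $a$. This is in $\Sig i$.

($\Ver$) A set $S$ is ideal iff it is contained in the core and is a maximal
admissible subset of some cover. The first statement is in $\Pii i$ and the second
in $\Sig i$.

($\Skept$) Find the least size $c$ of a cover by binary search, using $O(\log n)$
queries to $\Sig i$. The core is the only cover of size $c$. Now ask whether some
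cover of size $c$ has a maximal admissible subset that omits $a$, and whether $a$ is
credulously accepted. Accept iff the answers are no and yes, respectively.
\end{proof}

This proof uses nothing about admissibility except its complexity. It thus applies
to any set family in place of the admissible sets.

\begin{proof}[Proof of Lemma~\ref{le:ladder}]
A \emph{ladder} is a finite sequence $S_1,T_1,S_2,T_2,\dots$ of admissible sets,
possibly empty and ending with either kind of term, such that
\[
a\in S_j,\qquad S_j\cup T_j\text{ is not extendable},\qquad
S_l\subseteq T_j\text{ for }l>j,
\]
whenever the terms involved exist. If $T_j$ exists, then $S_j\not\subseteq T_j$, so
$S_j$ contains an element that lies in no later $S_l$. These elements are distinct
for distinct $j$. Hence a ladder has at most $2n+1$ terms. The existence of a ladder
of a given length is in $\Sig i$, so the maximum length can be found with parallel
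queries. We claim that it is odd iff $a$ lies in a safe set.

Suppose that $S$ is safe and $a\in S$, and take a ladder of even length. Replace
each $T_j$ by a preferred extension containing it. The result is still a ladder, and
now every $T_j$ contains $S$. So we can append $S$, and the maximum length is odd.

Suppose that no safe set contains $a$, and take a ladder of odd length with last
term $S_j$. Since $S_j$ is not safe, Lemma~\ref{le:core} gives an admissible $T_j$
such that $S_j\cup T_j$ is not extendable. So we can append $T_j$, and the maximum
length is even.

Finally, assume there is at most one ideal extension. Then $\Skept$ coincides with
$\Cred$. Moreover, a set is ideal iff it is admissible and equals the set of
credulously accepted elements. (For the empty set, note that it is safe if it is
admissible.) The $n$ instances of $\Cred$ can be solved in parallel.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:heads}]
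(1) Let $W$ be the set of assumptions not attacked by $S$. If $H\subseteq W$, then
$W$ is closed, so it is the largest closed set not attacked by $S$. Thus $S$ defends
$b$ iff $W$ does not attack $b$, which can be tested in polynomial time. So can
closedness and conflict-freeness. For the second claim, guess a conflict-free
superset. It contains $H$, so it attacks no head assumption.

(2) Let $\mathit{ext}(S)$ state that $S$ is closed and conflict-free, or that
$S\cup H$ is extendable. This is in NP by (1), and it implies that a self-defending
$S$ is extendable. Conversely, let $S\subseteq T$ with $T$ admissible. Then $S$ is
conflict-free. If $S$ is not closed, its closure contains the only element of
$H\setminus S$, and so $S\cup H\subseteq T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
($\pBAF_1$ and $\ABA_0$) Admissibility is in P by Theorem~\ref{th:source} and
Lemma~\ref{le:heads}(1). By Lemma~\ref{le:unique}, a union of two admissible sets is
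extendable iff it is conflict-free, and there is at most one ideal extension. Apply
Lemma~\ref{le:ladder} with $i=1$.

($\ABA_1$) Let $H=\{h\}$. Admissibility is in coNP. For admissible $S$ and $T$, the
coNP predicate $\neg\mathit{ext}(S\cup T)$ expresses that $S\cup T$ is not
extendable. Lemma~\ref{le:ladder} with $i=2$ gives $\Cred\in\The3$.

For the other two problems, first decide whether $h\in\core(D)$. This holds iff
$T\cup\{h\}$ is extendable for all admissible $T$, which is in $\Pii2$ by
Lemma~\ref{le:heads}(1). If $h\notin\core(D)$, there is at most one ideal extension
by Lemma~\ref{le:unique}, and Lemma~\ref{le:ladder} applies. If $h\in\core(D)$, then
no admissible set attacks $h$. The family of admissible sets that do not attack $h$
has a polynomial-time membership test, so we can run the algorithms of
Proposition~\ref{prop:general} with $i=2$ on it. In both cases, logarithmically many
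$\Sig2$ queries suffice.

($\ABA_2$) Let $L_1$ be $\Cred$, and let $L_2$ be the set of instances with
$H\cap\core(D)\ne\emptyset$. Both are in $\Pii3$ by Proposition~\ref{prop:general}.
Outside $L_1$, the answer to $\Skept$ is no. On $L_1\setminus L_2$ it is yes, by
Lemma~\ref{le:unique}. It remains to find $L_3\in\Pii3$ that agrees with $\Skept$ on
$L_1\cap L_2$. Let $L_3$ consist of the instances for which there are \emph{no} sets
$J,G,S$ such that
\begin{itemize}
\item[(i)] $J$ contains the core;
\item[(ii)] $G$ is the largest self-defending subset of $J$;
\item[(iii)] $\mathit{ext}(G\cup T)$ holds for every admissible $T$ with
$T\cap H\ne\emptyset$;
\item[(iv)] $S$ is a maximal admissible subset of $G$, and $a\notin S$.
\end{itemize}
Item (i) is in $\Sig3$ and the others are in $\Pii2$, so $L_3\in\Pii3$.

Consider an instance in $L_1\cap L_2$ and a self-defending $G$. Each set $G\cup T$ in
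(iii) is self-defending and misses at most one head assumption, so $\mathit{ext}$
expresses its extendability. Every preferred extension meets $H$ and is thus among
the sets $T$. As in Lemma~\ref{le:core}, item (iii) is therefore equivalent to
$G\subseteq\core(D)$.

Let $G^*$ be the largest self-defending subset of the core. Items (i) and (ii) give
$G^*\subseteq G$, and (iii) then gives $G=G^*$. Conversely, $J=\core(D)$ and $G=G^*$
satisfy (i)--(iii). The safe sets are exactly the admissible subsets of $G^*$. Hence
$J,G,S$ exist iff some ideal extension omits $a$. Since instances in $L_1$ have an
ideal extension, $L_3$ is as required.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{le:realize}]
In both parts, the assumptions are the elements of $V$ and some \emph{auxiliary}
assumptions. Each assumption has its own fresh contrary, which is not an assumption.
We include the triggers as rules, the rules $\overline a\gets b$ and
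$\overline b\gets a$ for each exclusion $\{a,b\}$, and $\overline g\gets g$ for each
auxiliary $g$.

For part (1), we may write $\delta_a=\forall Z\rho_a$ with the same $Z$ for all $a$.
The auxiliary assumptions are $\bot$, the literals over $Z$, and a copy $v^\circ$ of
each $v\in V$. We add the rules
\[
\overline{\bot}\gets{},\qquad \bot\gets z,\neg z\quad(z\in Z),\qquad
\overline{v^\circ}\gets v\quad(v\in V).
\]
Let $\rho_a^*$ be the negation normal form of $\neg\rho_a$, with each $\neg v$
($v\in V$) replaced by $v^\circ$. It is built with $\wedge$ and $\vee$ from auxiliary
assumptions. We introduce an atom for each of its compound subformulas, with one rule
for a conjunction and one rule per disjunct for a disjunction. Finally we add
$\overline a\gets\rho_a^*$. The head assumptions are the trigger heads and possibly
$\bot$.

For part (2), there is instead one auxiliary assumption $g_{a,C}$ for each $a\in V$
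and each clause $C$ of $\delta_a$. We add $\overline a\gets g_{a,C}$, and
$\overline{g_{a,C}}\gets v$ for each $v\in C$.

In both ABAFs, a conflict-free set is a subset of $V$ that includes no exclusion. A
subset of $V$ derives no auxiliary assumption, so it is closed iff it is closed under
the triggers. Fix a closed $S\subseteq V$ that includes no exclusion, and let
$a\in S$. It suffices to show that $S$ defends $a$ iff $S$ satisfies $\delta_a$, and
that in this case $S$ does not attack $a$.

(defense) A closed set that attacks $a$ through an exclusion $\{a,b\}$ contains $b$,
so $S$ attacks it. We consider the other closed attackers.

In part (2), they contain some $g_{a,C}$, and each $\{g_{a,C}\}$ is itself a closed
attacker. As $S$ attacks $g_{a,C}$ iff $S$ meets $C$, the claim follows.

In part (1), the auxiliary assumptions attacked by $S$ are $\bot$ and the $v^\circ$
with $v\in S$. If $\rho_a$ is false under $S$ and an assignment $\zeta$ to $Z$, then
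$\zeta\cup\{v^\circ\mid v\notin S\}$ is closed, attacks $a$, and is not attacked by
$S$. Conversely, let $T$ be a closed set that derives $\rho_a^*$ and is not attacked
by $S$. Then $\bot\notin T$, so the $Z$-literals in $T$ extend to an assignment
$\zeta$. All auxiliary members of $T$ lie in $\zeta\cup\{v^\circ\mid v\notin S\}$. By
monotonicity this set satisfies $\rho_a^*$. Hence $\rho_a$ is false under $S$ and
$\zeta$.

(conflict-free) Suppose $S$ attacks $a$. It does not do so through an exclusion, and
all other rules for $\overline a$ depend only on auxiliary assumptions. So the closed
set $\emptyset$ attacks $a$ as well, and $S$ does not defend $a$.

(instantiation) In part (2), no element of a trigger body is the head of a rule. So
an argument for an assumption is either $\{v\}\vdash v$, or $\{a,b\}\vdash h$ for a
trigger $h\gets a,b$. Every other argument arises from one of these by applying a
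single rule with a one-element body. Hence all arguments have at most two premises,
and $\mathbb F_D$ can be computed in polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:gadget}]
Each selector and each $X_i$-literal forms an exclusion with some element whose
singleton is a solution. So none of them is in the core. A safe set therefore
contains no selector, hence neither $w$ nor $r$, and hence no $Y_i$-literal. It is a
subset of $U$. The solutions contained in $U$ are exactly the inner solutions. Let
$S$ be one of them.

($\Rightarrow$) Let $S$ be safe, let $\Phi_i$ be false, and take $\alpha$ from (F).
No solution includes $\{e_i,w\}\cup\alpha$, because it could contain no other
selector and would have to satisfy $[\Phi_i]$. On the other hand,
$T=\{e_i\}\cup\alpha\cup M$ is a solution for every inner solution $M$ disjoint from
$U_i$, including $M=\emptyset$. By Lemma~\ref{le:core}, $S\cup T$ is extendable, so
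it includes the body of no trigger with head $w$. This gives (a) and (b).

($\Leftarrow$) Assume (a) and (b) for all false formulas, and let $T$ be a maximal
solution. We show that $S\cup T$ is a solution, so that $S\subseteq T$. Conditions
are monotone and no exclusion meets $U$, so only the triggers need to be checked.

The set $T$ contains a selector $e_i$, since otherwise $e_0$ could be added. In the
separate variant it then contains $r$, again by maximality. If $w\in T$, all triggers
are satisfied.

So let $w\notin T$. Then $T$ contains no $Y_j$-literal for any $j$. If $i=0$, we
could add $w$ to $T$. If $i\ge1$ and $\Phi_i$ is true, we could add $w$ together with
the literals provided by (T). Hence $i\ge1$ and $\Phi_i$ is false. Now
$T\cap U_i=\emptyset$ because $w\notin T$, and $S\cap U_i=\emptyset$ by (a). So no
trigger $w\gets e_j,u$ applies to $S\cup T$. This settles the separate variant. In
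the merged variant, $w\notin T$ also implies that $T\cap U$ is an inner solution. By
(b), $S\cup T$ includes no clash.
\end{proof}

We reduce from the following standard kind of problem
(cf.~\cite{Wagner90,BH91}), and include the short proof of its hardness.

\begin{lemma}\label{le:theta}
For $i\in\{2,3\}$, it is $\The{i+1}$-hard to decide, given pairs $(\Psi_j,\Psi'_j)$
of $\Pi_i$-formulas, whether $\Psi_j\to\Psi'_j$ is true for all $j$.
\end{lemma}

\begin{proof}
Consider a polynomial-time machine that asks $p$ parallel $\Sig i$ queries on a given
input. For $0\le j\le p$, let $A_j$ state that there are $j$ queries, all with answer
yes, such that the machine rejects when told that exactly these have answer yes. Let
$B_j$ state that more than $j$ queries have answer yes. Both are $\Sig i$ statements.
Now $A_j\wedge\neg B_j$ holds iff exactly $j$ queries have answer yes and the input is
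rejected. So the input is accepted iff $\neg B_j\to\neg A_j$ holds for all $j$. Write
$\neg B_j$ and $\neg A_j$ as $\Pi_i$-formulas.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Each item uses Construction~\ref{con:gadget}. For $\Pi_3$-formulas,
Lemma~\ref{le:realize}(1) turns the merged variant into a member of $\ABA_2$ and the
separate variant into a member of $\ABA_3$.

For $\Pi_2$-formulas, all conditions in items (1) and (2) can be written in plain
form: for $w$, add the selectors $e_j$ with $j\ne i$ to each clause of $[\Phi_i]$.
Neither $w$ nor $r$ occurs in a trigger body. So Lemma~\ref{le:realize}(2) gives an
instantiated pBAF in $\pBAF_2$ in polynomial time. By
Proposition~\ref{prop:capture}, a query about an assumption $a$ or a set $S$ becomes
an equivalent query about $\{a\}\vdash a$ or $E_S$.

(1) Given $\Phi_1$ and $\Phi_2$, use the merged variant with $U=\{s_1,s_2\}$ and
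$U_i=\{s_i\}$, without clashes or requirements in $U$. By Lemma~\ref{le:gadget}, the
only ideal extension is $\{s_i\mid\Phi_i\text{ is true}\}$. So $s_1$ is credulously
accepted iff $\Phi_1$ is true, and $\{s_1\}$ is ideal iff $\Phi_1$ is true and
$\Phi_2$ is false.

(2) Given pairs $(\Psi_j,\Psi'_j)$ as in Lemma~\ref{le:theta}, apply the separate
variant to the list of all these formulas. Let $U$ consist of $q$ and of elements
$s_j,s'_j,d_j$ for each $j$. The subset belonging to $\Psi_j$ is $\{s_j\}$, and the
one belonging to $\Psi'_j$ is $\{s'_j\}$. The clashes are the sets $\{s_j,d_j\}$, and
$q$ requires $\bigwedge_j(d_j\vee s'_j)$. By Lemma~\ref{le:gadget}, the safe sets are
the inner solutions that contain $s_j$ only if $\Psi_j$ is true and $s'_j$ only if
$\Psi'_j$ is true.

Suppose that $\Psi_j$ is true and $\Psi'_j$ is false. Then $\{s_j\}$ is safe. An ideal
extension containing $s_j$ contains neither $d_j$ nor $s'_j$, so it omits $q$.

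Suppose that all implications hold, and let $S$ be ideal. If $s_j\notin S$, then
$d_j\in S$ by maximality. If $s_j\in S$, then $\Psi_j$ and hence $\Psi'_j$ are true,
so $s'_j\in S$ by maximality. Thus $S$ satisfies the condition of $q$, and $q\in S$.
Hence $q$ is skeptically accepted iff all implications hold.

(3) Given $\Pi_3$-formulas $\Phi_1,\Phi_2,\Psi$, it is $\BH$-hard to decide whether
$\Phi_1\wedge(\Phi_2\to\Psi)$ is true. Let $\Psi$ begin with $\forall X\exists Y$, and
let $\Lambda$ be the set of literals over $X\cup Y$. Apply the merged variant to
$\Phi_1$ and $\Phi_2$ with
\[
U=\Lambda\cup\{d,q\},\qquad U_1=\{q\},\qquad U_2=\Lambda .
\]
The clashes are the complementary pairs in $\Lambda$ and the sets $\{d,\ell\}$ with
$\ell\in\Lambda$. Each $Y$-literal requires $[\Psi]$, and $q$ requires $d\vee[\Psi]$.
We apply Lemma~\ref{le:gadget} in three cases.

If $\Phi_1$ is false, no safe set contains $q$.

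If $\Phi_1$ is true and $\Phi_2$ is false, then every inner solution disjoint from
$U_2$ is a subset of the inner solution $\{d,q\}$. So $\{d,q\}$ is the only ideal
extension.

If both are true, the ideal extensions are the maximal inner solutions. Let $\Psi$ be
false and take $\alpha$ from (F). It is a non-empty inner solution, and no inner
solution above it contains $d$ or satisfies $[\Psi]$. So some ideal extension omits
$q$. Now let $\Psi$ be true, and suppose that a maximal inner solution $S$ omits $q$.
Then $S$ neither contains $d$ nor satisfies $[\Psi]$, so it is a consistent set of
$X$-literals. Extending it by (T) and adding $q$ gives a larger inner solution, a
contradiction.

Hence $q$ is skeptically accepted iff $\Phi_1\wedge(\Phi_2\to\Psi)$ is true.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
By Lemma~\ref{le:theta} and the closure of $\The3$ under complement, the following
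problem is $\The3$-hard. Given formulas $A_j,B_j$ of the form
$\exists X\forall Z\varphi$, is there a $j$ with $A_j$ true and $B_j$ false? A
\emph{witness} of such a formula is an assignment to $X$ that makes $\forall Z\varphi$
true. By adding an unused existential variable, we ensure that each true $B_j$ has at
least two witnesses.

We use the isolation lemma of Valiant and Vazirani~\cite{VV86} in the following form.
For a set $X$ of $t\ge1$ variables, one can sample in polynomial time a system $\eta$
of at most $t+1$ parity constraints such that, for each non-empty set of assignments to
$X$, exactly one of its members satisfies $\eta$ with probability at least $1/(8t)$.
Parity constraints have formulas of quadratic size in negation normal form. From
$A_j=\exists X\forall Z\varphi$ we form $16|X|$ formulas
$A_{j,l}=\exists X\forall Z(\varphi\wedge\eta_l)$ with independent samples $\eta_l$,
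and rename their variables apart. If $A_j$ is false, none of them has a witness. If
$A_j$ is true, then with probability at least $1-e^{-2}>2/3$ one of them has exactly
one witness.

We define a specification without triggers. For each formula $A_{j,l}$ or $B_j$, say
$\exists X\forall Z\psi$, the set $V$ contains a \emph{block} consisting of its
$X$-literals. Complementary literals form exclusions, and each literal of the block
requires
\[
\bigwedge_{x\in X}(x\vee\neg x)\ \wedge\ \forall Z\psi,
\]
where $X$-literals are read as elements of $V$. So a solution meets each block in the
empty set or in a witness. In addition, $V$ contains $q$ and an element $d_j$ for each
$j$.
\begin{itemize}
\item The element $d_j$ forms an exclusion with each literal in the block of $B_j$.
\item Each $d_j$ requires $q$. Each literal in the block of some $A_{j,l}$ requires
$q$ in addition to the condition above.
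\item The element $q$ requires that, for some $j$ and $l$, both $d_j$ and a literal
in the block of $A_{j,l}$ are present.
\end{itemize}
Lemma~\ref{le:realize}(1) gives an ABAF in $\ABA_1$. As there are no triggers, a union
of two solutions is a solution whenever it includes no exclusion. So the safe sets are
closed under union. Since $\emptyset$ is safe, there is exactly one ideal extension
$I$.

Each witness of $B_j$ is a solution, and no solution includes two of them. Since $B_j$
never has exactly one witness, Lemma~\ref{le:core} shows that $I$ misses the block of
$B_j$. It also shows that $d_j\notin I$ if $B_j$ is true. Thus, if $I\ne\emptyset$,
then $q\in I$, and $I$ contains some $d_j$ together with a witness of some $A_{j,l}$.
For this $j$, the formula $A_j$ is true and $B_j$ is false.

Conversely, let $B_j$ be false and let $A_{j,l}$ have exactly one witness $\alpha$.
Then $S=\{q,d_j\}\cup\alpha$ is a solution. Every solution $T$ misses the block of
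$B_j$ and meets the block of $A_{j,l}$ in $\emptyset$ or $\alpha$. So $S\cup T$ is a
solution. Hence $S$ is safe and $q\in I$.

Negative instances therefore always give $I=\emptyset$, and positive instances give
$q\in I$ with probability greater than $2/3$. This proves the claim for $\Cred$ and
$\Skept$. Asking whether $\emptyset$ is ideal reduces the complementary problem, which
is also $\The3$-hard, to $\Ver$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(1) By Propositions~\ref{prop:few} and~\ref{prop:hard}(1), such an algorithm would give
$\Pii2\subseteq\mathrm P^{\mathrm{NP}}\subseteq\Sig2$.

(2) By Proposition~\ref{prop:few}, the three hardness statements would give
$\The3\subseteq\The2$, $\The4\subseteq\BH$ and $\Pii3\subseteq\The3$, respectively. The
first implies $\Pii2\subseteq\Sig2$ and the third implies $\Pii3\subseteq\Sig3$. The
second collapses the Boolean hierarchy over $\Sig3$. This collapses the polynomial
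hierarchy by Kadin's theorem~\cite{Kadin88}, relativized to a $\Sig2$-complete oracle.

(3) Skeptical preferred acceptance means that the element is in the core and that an
admissible set exists, so it is in $\Pii3$ for all ABAFs. It is $\Pii3$-hard already
for $\ABA_1$. To see this, let $\Phi$ be a $\Pi_3$-formula. Take the specification
without triggers whose elements are $q$ and the literals over $X\cup Y$, in which
complementary literals form exclusions, and $q$ and all $Y$-literals require $[\Phi]$.
If $\Phi$ is false, no solution above the assignment from (F) contains $q$. If $\Phi$
is true, every solution either satisfies $[\Phi]$ or consists of $X$-literals, so by
(T) it extends to a solution containing $q$. Now apply Lemma~\ref{le:realize}(1).

The preferred problem is thus $\Pii3$-complete for both classes. By
Theorem~\ref{th:aba}, the ideal problem lies in $\The3\subseteq\Sig3\cap\Pii3$ for
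$\ABA_1$, and it is both $\Sig3$-hard and $\Pii3$-hard for $\ABA_2$.
\end{proof}

\end{document}
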